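\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,natbib}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Oracle Property of the Group Bridge Estimator in the Multivariate Multinomial Logit Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patients often present with several related categorical outcomes at once. Kim, Xiao, An and Lu (2026) analyze such data with a multivariate multinomial logit model, fitted by composite likelihood with a group bridge penalty. Their main theorem is an oracle property: null groups are removed with probability tending to one, and the remaining estimates, centered and rescaled, converge in law to the minimizer of a random convex function. We give a short, self-contained proof. Convexity yields the rate of convergence, and both parts of the oracle property are then read off from the stationarity equation. This equation shows that the rescaled estimator is exactly the minimizer of the limiting criterion at a slightly perturbed score, so no argmin theorem is needed. The proof covers the global minimizer and every local minimizer that attains the rate. We use a tail condition on the covariates, which holds when their third moments are bounded. The original statement gives no such condition, and we show by example that one is required.
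\end{abstract}

\section{Introduction}

Disorders such as pain and depression tend to occur together, and a joint analysis of them needs a model for several dependent categorical responses. Building on \citet{bel2014}, \citet{kim2026} proposed a logit model with main effects and pairwise associations, both of which depend on covariates. Each covariate then carries a whole group of coefficients. To select among the groups, they combined a composite likelihood with the group bridge penalty. Their Theorem 2 states that the resulting estimator removes the null groups and identifies its limiting distribution on the others.

Results of this type go back to \citet{knight2000} for bridge regression. They were obtained for the group bridge by \citet{huang2009} in the linear model and by \citet{huang2014} in the Cox model, and \citet{kim2026} adapt the argument of these two papers. Once a rate of convergence is available, that argument has four stages:
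\begin{enumerate}[label=(\arabic*),nosep]
\item derive an identity from the stationarity conditions;
\item compare the objective at the estimator and at its truncation, through a second-order expansion;
\item repeat the rate argument to reach $n^{-1/2}$ on the active coordinates;
\item prove convergence of the localized criterion and pass to its minimizer.
\end{enumerate}
The last stage needs care because the criterion is not convex. For generalized linear models of fixed dimension, \citet{umezu2015} handle it by extending the argmin lemma of \citet{hjort1993} to nonconvex penalties.

We show that the first stage is enough. On a null group, the stationarity equation cannot hold unless the estimate is zero. On the active groups, it is the optimality condition of the convex limiting problem, with a perturbed score as input. The solution of that problem is a Lipschitz function of the score, so the limit law follows from the central limit theorem for a single vector. Stages (2)--(4) are not needed. We also prove the required score and Hessian bounds directly, where \citet{kim2026} refer to \citet{cai2005}.

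The ingredients have precedents. Our rate argument joins the linear bound on the penalty from \citet{huang2009} to the rescaling of a convex function along a segment, as in Lemma 2 of \citet{hjort1993}. Sparsity is deduced from the size of the gradient in \citet{fan2001}. The view of a concave penalty as a weighted $\ell_1$ penalty is that of \citet{zou2008}, and \citet{king1993} derive limit laws from the solution map of optimality conditions. Our contribution is to arrange these ideas so that one equation gives the entire oracle property.

Section \ref{sec:model} recalls the model. Section \ref{sec:methods} defines the estimator and states the results, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:proof} contains the complete proof, and Appendix \ref{app:conditions} examines the hypotheses.

\section{Model}\label{sec:model}

For each $n$, let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed. Here $X_i$ is a row vector of $p$ covariates, and $Y_i=(Y_{i1},\dots,Y_{iK})$ with $Y_{ik}\in\{1,\dots,J_k\}$. The numbers $K$ and $J_k\ge2$ are fixed, while $p$ may grow with $n$. Writing $Y_{i,-k}$ for the outcomes other than the $k$-th, the model is
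\begin{equation}\label{eq:model}
P(Y_{ik}=j\mid X_i,Y_{i,-k})=\frac{\exp(Z_{ik,j})}{\sum_{h=1}^{J_k}\exp(Z_{ik,h})},
\end{equation}
where
\[
Z_{ik,j}=\alpha_{k,j}+X_i\beta_{k,j}+\sum_{l\ne k}\big(\psi_{kl,jY_{il}}+X_i\delta_{kl,jY_{il}}\big).
\]
The associations satisfy $\psi_{kl,jh}=\psi_{lk,hj}$ and $\delta_{kl,jh}=\delta_{lk,hj}$, and every parameter involving category 1 is zero. We collect the free parameters in $\theta\in\mathbb R^{d_n}$, with true value $\theta_0$. The dimension $d_n$ is a fixed multiple of $p+1$, so the conditions below are unchanged if $d_n$ counts covariates instead.

\section{Methods}\label{sec:methods}

\subsection{Matrix Formulation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Each linear predictor has the form $Z_{ik,j}=x_{ikj}^T\theta$, where $x_{ikj}$ is a function of $(X_i,Y_{i,-k})$ made up of zeros and at most $K$ copies of $(1,X_i)$. Therefore
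\begin{equation}\label{eq:xi}
\xi_i:=\max_{k,j}\|x_{ikj}\|\le\{K(1+\|X_i\|^2)\}^{1/2}.
\end{equation}
The negative composite log-likelihood is the convex function
\begin{equation}\label{eq:loss}
L(\theta)=\sum_{i=1}^n\ell_i(\theta),\qquad
\ell_i(\theta)=\sum_{k=1}^K\Big\{\log\sum_{j=1}^{J_k}\exp(x_{ikj}^T\theta)-x_{ikY_{ik}}^T\theta\Big\}.
\end{equation}
Set $S=\nabla L(\theta_0)$, $H=E\nabla^2\ell_1(\theta_0)$ and $\Sigma=\operatorname{var}\{\nabla\ell_1(\theta_0)\}$. Let $\rho_n$ and $\rho_n^*$ be the smallest and largest eigenvalues of $H$.

\subsection{Group Bridge Penalty}

Fix $0<\gamma<1$. Given sets of coordinates $A_1,\dots,A_G$, weights $c_g$ and a tuning parameter $\lambda_n>0$, the objective to be minimized is
\[
Q(\theta)=L(\theta)+\lambda_n\Omega(\theta),\qquad \Omega(\theta)=\sum_{g=1}^Gc_g\|\theta_{A_g}\|_1^\gamma .
\]
The groups may overlap, and some coordinates, such as the intercepts, may belong to no group. Number the groups so that $\theta_{0A_g}\ne0$ exactly when $g\le G_1$. Let $\T_2=\bigcup_{g>G_1}A_g$, and let $\T_1$ be its complement. The $\T_1\times\T_1$ blocks of $H$ and $\Sigma$ are denoted by $H_{11}$ and $\Sigma_{11}$.

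\subsection{Asymptotic Properties}

Put $\tau_n=\sqrt{d_n/n}$. Conditions (C1)--(C3) below come from \citet{kim2026}, and (C0) is the tail condition.
\begin{itemize}
\item[(C0)] $\varepsilon_n:=E\{\xi_1^2\min(1,\tau_n\xi_1)\}\to0$.
\item[(C1)] $d_n^4/n\to0$.
\item[(C2)] All $c_g\ge1$, the largest number $C_n^*$ of groups sharing a coordinate is bounded, and for some $M_n=O_p(1)$,
\[
\frac{\lambda_n^2}{n}\sum_{g=1}^{G_1}c_g^2\|\theta_{0A_g}\|_1^{2\gamma-2}|A_g|\le d_nM_n,
\qquad
\frac{\lambda_n}{n^{\gamma/2}\rho_n^*d_n^{1-\gamma/2}}\to\infty .
\]
\item[(C3)] $\rho_n>r$ for a constant $r>0$, $\lambda_n/\sqrt n\to\lambda_0<\infty$, and $\{\T_1,\theta_{0\T_1},G_1\}$ is fixed.
\end{itemize}
We understand ``fixed'' to include the other quantities that appear in the limit law: $H_{11}$, $\Sigma_{11}$, and $c_g$ and $A_g\cap\T_1$ for $g\le G_1$.

Under (C1), condition (C0) holds whenever the individual covariates have uniformly bounded third absolute moments. Indeed, \eqref{eq:xi} then gives $E\xi_1^3=O(d_n^{3/2})$, so $\varepsilon_n\le\tau_nE\xi_1^3=O(d_n^2/\sqrt n)$. This covers bounded covariates, and Gaussian covariates with bounded means and variances. If the law of $X_1$ does not depend on $n$, finite variances suffice, by dominated convergence.

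All the probability needed is contained in one proposition.

\begin{prop}\label{prop:prob}
Suppose (C0) holds and $\rho_n>0$. Then
\begin{enumerate}[label=(\alph*),nosep]
\item $\|H^{-1/2}S\|=O_p(\sqrt{nd_n})$;
\item $\Delta_n(C):=\sup_{\|v\|\le C\tau_n}\|n^{-1}\nabla^2L(\theta_0+v)-H\|=o_p(1)$ for every fixed $C\ge1$;
\item under (C3), $W_n:=n^{-1/2}S_{\T_1}\overset{d}{\to}W\sim N(0,\Sigma_{11})$.
\end{enumerate}
\end{prop}

\begin{theorem}\label{thm:rate}
Suppose (C0)--(C2) hold and $\rho_n>r>0$. Then
\[
\sup\{\|\theta-\theta_0\|:Q(\theta)\le Q(\theta_0)\}=O_p(\sqrt{d_n/n}).
\]
In particular, with probability tending to one $Q$ has a global minimizer, and all global minimizers converge at this rate.
\end{theorem}

\begin{theorem}\label{thm:oracle}
Suppose (C0)--(C3) hold. Let $\hat\theta$ be a global minimizer of $Q$ or, more generally, any local minimizer with $\|\hat\theta-\theta_0\|=O_p(\sqrt{d_n/n})$. Then
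\begin{enumerate}[label=(\roman*)]
\item $P(\hat\theta_{\T_2}=0)\to1$;
\item $\sqrt n(\hat\theta_{\T_1}-\theta_{0\T_1})\overset{d}{\to}\argmin\{V_1(a):a\in\mathbb R^{|\T_1|}\}$, where $W\sim N(0,\Sigma_{11})$ and
\begin{align*}
V_1(a)&=a^TW+\tfrac12a^TH_{11}a\\
&\quad+\gamma\lambda_0\sum_{g=1}^{G_1}c_g\|\theta_{0A_g}\|_1^{\gamma-1}
\sum_{s\in A_g\cap\T_1}\big\{a_s\sgn(\theta_{0s})I(\theta_{0s}\ne0)+|a_s|I(\theta_{0s}=0)\big\}.
\end{align*}
\end{enumerate}
\end{theorem}

These are Theorems 1 and 2 of \citet{kim2026}. The hypotheses differ from the printed ones in three respects.

First, we omit the requirement $\rho_n^*+\sum_{g=1}^Gc_g^2=O(1)$ from their (C3). Since $c_g\ge1$, it would bound the number of groups.

Second, Theorem \ref{thm:rate} states the bound $\rho_n>r$, which the original proof uses and without which that theorem fails (Appendix \ref{app:conditions}). For Theorem \ref{thm:oracle} the bound is already part of (C3).

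Third, we add (C0). It serves only to establish Proposition \ref{prop:prob}, whose conclusions the original proof takes as given. Our proofs of the two theorems apply whenever those conclusions hold. They do not follow from (C1)--(C3), as the next result shows.

\begin{prop}\label{prop:example}
There is a fixed distribution following model \eqref{eq:model} for which (C1)--(C3) hold, together with the omitted requirement, and no sequence of local minimizers of $Q$ satisfies Theorem \ref{thm:oracle}(ii).
\end{prop}

Proposition \ref{prop:prob} and both theorems are proved in Appendix \ref{app:proof}, and Proposition \ref{prop:example} in Appendix \ref{app:conditions}.

\section{Conclusion}\label{sec:conclusion}

We have derived the oracle property of the group bridge estimator from a rate of convergence and the stationarity equation. Theorem \ref{thm:oracle} uses optimality only along coordinate directions, so it also applies to coordinatewise local minimizers that attain the rate. Part (i) uses nothing from (C3) except $\rho_n>r$, and so allows the number of active groups to grow. The logit model enters only through convexity, smoothness and Proposition \ref{prop:prob}. The same proof therefore applies to any smooth convex loss for which that proposition holds.

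\begin{thebibliography}{99}

\bibitem[Bel and Paap(2014)]{bel2014}
Bel, K. and Paap, R. (2014). A multivariate model for multinomial choices. Econometric Institute report, Erasmus University Rotterdam.

\bibitem[Cai et~al.(2005)]{cai2005}
Cai, J., Fan, J., Li, R., and Zhou, H. (2005). Variable selection for multivariate failure time data. \emph{Biometrika}, 92:303--316.

\bibitem[Fan and Li(2001)]{fan2001}
Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{Journal of the American Statistical Association}, 96:1348--1360.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
Hjort, N.~L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

\bibitem[Huang et~al.(2014)]{huang2014}
Huang, J., Liu, L., Liu, Y., and Zhao, X. (2014). Group selection in the Cox model with a diverging number of covariates. \emph{Statistica Sinica}, 24:1787--1810.

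\bibitem[Huang et~al.(2009)]{huang2009}
Huang, J., Ma, S., Xie, H., and Zhang, C.-H. (2009). A group bridge approach for variable selection. \emph{Biometrika}, 96:339--355.

\bibitem[Kim et~al.(2026)]{kim2026}
Kim, S., Xiao, L., An, X., and Lu, W. (2026). Multivariate multinomial logit model with ANOVA decomposition for correlated categorical outcomes. arXiv:2608.01685.

\bibitem[King and Rockafellar(1993)]{king1993}
King, A.~J. and Rockafellar, R.~T. (1993). Asymptotic theory for solutions in statistical estimation and stochastic programming. \emph{Mathematics of Operations Research}, 18:148--162.

\bibitem[Knight and Fu(2000)]{knight2000}
Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. \emph{Annals of Statistics}, 28:1356--1378.

\bibitem[Umezu et~al.(2015)]{umezu2015}
Umezu, Y., Shimizu, Y., Masuda, H., and Ninomiya, Y. (2015). AIC for the non-concave penalized likelihood method. arXiv:1509.01688.

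\bibitem[Zou and Li(2008)]{zou2008}
Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. \emph{Annals of Statistics}, 36:1509--1533.

\end{thebibliography}

\appendix

\section{Proof of the Asymptotic Properties}\label{app:proof}

\paragraph*{Proof of Proposition \ref{prop:prob}}~\\
Give the vector $x_{ikj}$ probability proportional to $\exp(x_{ikj}^T\theta)$, for $j=1,\dots,J_k$. The first three derivatives of the $k$-th term of $\ell_i$ are the mean of this distribution minus $x_{ikY_{ik}}$, its covariance, and its third central moment. The distribution lives in the ball of radius $\xi_i$. Hence $\|\nabla\ell_i\|\le2K\xi_i$, the matrix $\nabla^2\ell_i$ is positive semidefinite with trace at most $K\xi_i^2$, and
\begin{equation}\label{eq:lip}
\|\nabla^2\ell_i(\theta_0+v)-\nabla^2\ell_i(\theta_0)\|\le2K\xi_i^2\min(1,\xi_i\|v\|).
\end{equation}

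(a) By \eqref{eq:model}, given $(X_i,Y_{i,-k})$, the $k$-th term of $\nabla\ell_i(\theta_0)$ has mean zero and covariance equal to the $k$-th term of $\nabla^2\ell_i(\theta_0)$. So $ES=0$, and Cauchy--Schwarz over $k$ gives $\Sigma\preceq KH$. Thus $E\|H^{-1/2}S\|^2=n\tr(H^{-1}\Sigma)\le Knd_n$.

(b) By \eqref{eq:lip}, the supremum of $n^{-1}\|\nabla^2L(\theta_0+v)-\nabla^2L(\theta_0)\|$ over $\|v\|\le C\tau_n$ has expectation at most $2KC\varepsilon_n$. It remains to treat $v=0$. Split each $\nabla^2\ell_i(\theta_0)$ according to whether $\tau_n\xi_i>1$, and center both parts. The average of the large parts has expected norm at most $2K\varepsilon_n$. The average of the small parts has expected squared Frobenius norm at most
\[
\frac{K^2}{n}E\{\xi_1^4I(\tau_n\xi_1\le1)\}\le\frac{K^2\varepsilon_n}{n\tau_n^2}\le K^2\varepsilon_n .
\]
Hence $E\Delta_n(C)\to0$.

(c) For $0<t\le1$, we have $E\{\xi_1^2I(\xi_1>t\sqrt n)\}\le\varepsilon_n/t\to0$. Since $\|\nabla\ell_i\|\le2K\xi_i$, the Lindeberg central limit theorem applies. \qed

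\paragraph*{Proof of Theorem \ref{thm:rate}}~\\
For $x\ge0$ and $y>0$, we have $y^\gamma-x^\gamma\le y^{\gamma-1}|y-x|$, because $t^\gamma\ge t$ on $[0,1]$. Null groups contribute nothing to $\Omega(\theta_0)$. By Cauchy--Schwarz and (C2), for every $v$,
\[
\lambda_n\{\Omega(\theta_0)-\Omega(\theta_0+v)\}
\le\lambda_n\sum_{g=1}^{G_1}c_g\|\theta_{0A_g}\|_1^{\gamma-1}|A_g|^{1/2}\|v_{A_g}\|
\le b_n\|v\|,
\]
where $b_n=(nd_nM_nC_n^*)^{1/2}$.

Suppose that $Q(\theta_0+v)\le Q(\theta_0)$ for some $v$ with $\|v\|\ge C\tau_n$. Then $L(\theta_0+v)-L(\theta_0)\le b_n\|v\|$. As $L$ is convex, the same inequality holds for $u=C\tau_nv/\|v\|$. If $\Delta_n(C)\le r/2$, then $\nabla^2L\succeq nH/2$ between $\theta_0$ and $\theta_0+u$, and Taylor's theorem gives
\[
\frac n4\|H^{1/2}u\|^2\le b_n\|u\|-S^Tu\le\big(r^{-1/2}b_n+\|H^{-1/2}S\|\big)\|H^{1/2}u\|.
\]
Since $\|H^{1/2}u\|\ge\sqrt r\,C\tau_n$, this forces
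\[
C\le B_n:=\frac{4\,(r^{-1/2}b_n+\|H^{-1/2}S\|)}{\sqrt{rnd_n}}.
\]
The probability that such a $v$ exists is therefore at most $P\{\Delta_n(C)>r/2\}+P(B_n\ge C)$. The first term tends to zero. The variable $B_n$ is $O_p(1)$ and does not depend on $C$, so the rate follows. Finally, the continuous function $Q$ attains its minimum whenever the set $\{Q\le Q(\theta_0)\}$ is bounded. \qed

\paragraph*{The stationarity equation}~\\
Let $\hat\theta$ be as in Theorem \ref{thm:oracle} and put $\hat v=\hat\theta-\theta_0$. Then $\|\hat v\|=O_p(\tau_n)$, by Theorem \ref{thm:rate} or by assumption. Integrating the Hessian along the segment and using Proposition \ref{prop:prob}(b), we obtain
\begin{equation}\label{eq:grad}
\nabla L(\hat\theta)=S+n(H+R_n)\hat v,\qquad\|R_n\|=o_p(1).
\end{equation}
Let $s$ be a coordinate such that $\hat\theta_{A_g}\ne0$ for every group containing $s$. Both one-sided derivatives of $Q$ at $\hat\theta$ along this coordinate exist and are nonnegative. Equivalently,
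\begin{equation}\label{eq:kkt}
\partial_sL(\hat\theta)=-\lambda_n\hat w_s\sigma_s,\qquad
\hat w_s=\gamma\sum_{g:\,s\in A_g}c_g\|\hat\theta_{A_g}\|_1^{\gamma-1},
\end{equation}
where $\sigma_s=\sgn(\hat\theta_s)$ if $\hat\theta_s\ne0$, and $\sigma_s\in[-1,1]$ otherwise.

\paragraph*{Proof of Theorem \ref{thm:oracle} (i)}~\\
Suppose $\hat\theta_{A_g}\ne0$ for some $g>G_1$, so that $0<\|\hat\theta_{A_g}\|\le\|\hat v\|$. Equation \eqref{eq:kkt} holds at every nonzero coordinate. Multiply it by $-\hat\theta_s$ and sum over these coordinates in $A_g$. As $c_g\ge1$,
\[
\gamma\lambda_n\|\hat\theta_{A_g}\|^\gamma\le\gamma\lambda_n\|\hat\theta_{A_g}\|_1^\gamma\le\|\nabla L(\hat\theta)\|\,\|\hat\theta_{A_g}\|.
\]
By \eqref{eq:grad}, Proposition \ref{prop:prob}(a) and $\rho_n^*>r$, we have $\|\nabla L(\hat\theta)\|=O_p(\rho_n^*\sqrt{nd_n})$. Therefore
\[
\gamma\lambda_n\le\|\nabla L(\hat\theta)\|\,\|\hat v\|^{1-\gamma}=O_p\big(n^{\gamma/2}\rho_n^*d_n^{1-\gamma/2}\big).
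\]
This inequality does not involve $g$, and by (C2) its probability tends to zero. \qed

\paragraph*{Proof of Theorem \ref{thm:oracle} (ii)}~\\
For $s\in\T_1$, let $w_s=\gamma\sum_{g:\,s\in A_g}c_g\|\theta_{0A_g}\|_1^{\gamma-1}$; only active groups occur in this sum. The penalty term of $V_1$ is the convex function
\[
\pi(a)=\lambda_0\sum_{s\in\T_1}w_s\big\{a_s\sgn(\theta_{0s})I(\theta_{0s}\ne0)+|a_s|I(\theta_{0s}=0)\big\}.
\]
Let $\phi(z)$ be the unique minimizer of $a^Tz+\frac12a^TH_{11}a+\pi(a)$, so that $\argmin V_1=\phi(W)$. In terms of the subdifferential $\partial\pi$,
\begin{equation}\label{eq:phi}
a=\phi(z)\iff-z-H_{11}a\in\partial\pi(a).
\end{equation}
If $a=\phi(z)$ and $a'=\phi(z')$, monotonicity of $\partial\pi$ gives
\[
r\|a-a'\|^2\le(a-a')^TH_{11}(a-a')\le(z'-z)^T(a-a').
\]
Thus $\phi$ is Lipschitz.

Put $\hat a=\sqrt n\,\hat v_{\T_1}$. By part (i) and consistency, with probability tending to one $\hat v_{\T_2}=0$ and $\hat\theta_s$ has the sign of $\theta_{0s}$ whenever $\theta_{0s}\ne0$. We work on this event. Every active group then has a nonzero estimate, so \eqref{eq:kkt} holds for all $s\in\T_1$. If $\theta_{0s}\ne0$, then $\sigma_s=\sgn(\theta_{0s})$. If $\theta_{0s}=0$, then $\sigma_s$ is a subgradient of $|\cdot|$ at $\hat a_s=\sqrt n\,\hat\theta_s$. Hence the bounded vector $\zeta=(\lambda_0w_s\sigma_s)_{s\in\T_1}$ belongs to $\partial\pi(\hat a)$, and \eqref{eq:phi} gives the exact identity
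\[
\hat a=\phi(\hat W),\qquad\hat W:=-H_{11}\hat a-\zeta .
\]
Consistency also gives $\lambda_n\hat w_s/\sqrt n\to\lambda_0w_s$ in probability. Dividing \eqref{eq:kkt} by $\sqrt n$ and inserting \eqref{eq:grad}, we find
\[
W_n+\{H_{11}+o_p(1)\}\hat a=-\zeta+o_p(1).
\]
As $H_{11}$ is invertible and $W_n=O_p(1)$, this equation shows first that $\hat a=O_p(1)$, and then that $\hat W=W_n+o_p(1)$. By Proposition \ref{prop:prob}(c) and the continuity of $\phi$, we conclude that $\hat a=\phi(\hat W)\overset{d}{\to}\phi(W)$. \qed

\section{Role of the Conditions}\label{app:conditions}

Nothing in this appendix is needed for the proofs above.

\paragraph*{Proof of Proposition \ref{prop:example}}~\\
Take $K=1$, $J_1=2$ and $p=2$, which is logistic regression, with $\theta_0=(\alpha,\beta_1,\beta_2)^T=(0,1,1)^T$. Use the groups $\{\beta_1\}$ and $\{\beta_2\}$, unit weights, and $\lambda_n=\sqrt n$. Let $U$ be standard exponential, let $D=\pm e^{4U}$ with an independent fair sign, and set $X=(4U+D,\,4U-D)$.

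The true linear predictor is $8U$, so the conditional variance of $Y$ is at most $e^{-8U}$. As $\|X\|^2=32U^2+2e^{8U}$, the matrix $H=\Sigma$ is finite. It is positive definite because $1$, $U$ and $D$ are linearly independent. Thus (C1)--(C3) and the omitted requirement hold. No penalized coefficient is zero, so $\argmin V_1$ is a nondegenerate Gaussian vector.

Suppose that a sequence of local minimizers satisfies (ii). Then $\|\hat v\|=O_p(n^{-1/2})$, and \eqref{eq:kkt} gives $\|\nabla L(\hat\theta)\|=O_p(\sqrt n)$. By convexity and $E\ell_1(\theta_0)\le\log2$,
\[
L(\hat\theta)\le L(\theta_0)+\nabla L(\hat\theta)^T\hat v=O_p(n).
\]
For either sign of $D$, an observation has that sign, $Y=2$ and $\frac12\log n\le U\le\log n$ with probability at least $(n^{-1/2}-n^{-1})/4$. With probability tending to one, the sample contains such an observation of each sign. Choose one with $D(\hat\beta_1-\hat\beta_2)\le0$. It has $|D|\ge n^2$, and its loss is at least the negative of its linear predictor. All losses are nonnegative, so
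\[
L(\hat\theta)\ge n^2|\hat\beta_1-\hat\beta_2|-|\hat\alpha|-4|\hat\beta_1+\hat\beta_2|\log n .
\]
It follows that $\hat\beta_1-\hat\beta_2=O_p(1/n)$, which contradicts the nondegenerate limit. \qed

\paragraph*{The eigenvalue bound in Theorem \ref{thm:rate}}~\\
Consider logistic regression with zero intercept and one covariate equal to $\pm1/n$ with equal probability. With $\lambda_n=\sqrt n$, conditions (C0)--(C2) hold at slope 1 and at slope 2. The Kullback--Leibler divergence between the two laws of the sample is $O(1/n)$, so no estimator is consistent at both. The bound on $\rho_n$ therefore cannot be deleted.

\paragraph*{Existence of one good local minimizer}~\\
The rate argument of \citet{kim2026} concludes only that a suitable local minimizer exists. If Theorem \ref{thm:oracle} is read in this weaker way, (C0) may be replaced by the assumption that the covariates entering $\T_1$ have a fixed law with finite variances.

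To see this, apply both theorems to the submodel $\theta_{\T_2}=0$. Its loss has the form \eqref{eq:loss} in fixed dimension, and it satisfies (C0)--(C3). Its global minimizer, padded with zeros, satisfies (i) and (ii). Near that point $L$ has a finite Lipschitz constant $\kappa$, so for small $\|\theta_{\T_2}\|$,
\[
Q(\theta)\ge Q(\theta_{\T_1},0)-\kappa\|\theta_{\T_2}\|+\lambda_n\|\theta_{\T_2}\|^\gamma\ge Q(\theta_{\T_1},0).
\]
The padded vector is therefore a local minimizer of $Q$.

\end{document}
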